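# Two Autonomous Flows Attain the Minimax Rate in Flow-Based Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

Rouhvarzi and Kratsios proved that, for $d\ge5$, compositions of boundedly many autonomous ReLU flows are universal among homeomorphisms supported on $[0,1]^d$. Their rate $O(P^{-1/d})$ in the number $P$ of parameters requires a target that is already factored into Lipschitz flows, and it uses one neural flow per factor.

We remove the factorization hypothesis and determine the exact rate. For $d\ge2$, $d\ne4$, two flows of constant depth approximate every bi-Lipschitz, and even every quasiconformal, homeomorphism with error $O((P\log P)^{-1/d})$. In every dimension $d\ge2$, the same rate holds for time-dependent Lipschitz flows, and the rate for $C^s$ diffeomorphisms is $(P\log P)^{-s/d}$. These bounds are uniform over each class, and the weights have $O(\log P)$ bits. At that precision no number of flows does better, while the error of a single flow does not tend to zero. In the plane, two flows approximate an arbitrary homeomorphism with modulus of continuity $\omega$ to within $C\omega(P^{-1/2})$.

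**Keywords:** Incremental Generation; Neural ODEs; Minimax Rates; Quasiconformal Maps.

**MSC (2020):** 41A25, 41A46, 37C10, 30C65, 68T07.

## 1 Introduction

A flow-based generator turns noise $Z$ into a sample $\varphi(Z)$ by an invertible map $\varphi$. Invertibility makes denoising possible, but it also blocks the usual approximation schemes, since an interpolant of a homeomorphism can fold. We ask how many parameters this constraint costs.

Put $Q=[0,1]^d$, and let $\mathcal H_d$ be the group of homeomorphisms of $\mathbb R^d$ that equal the identity off $Q$. Errors are measured in the uniform norm, so they bound the error of every sample.

**Incremental generators.** Following Rouhvarzi and Kratsios (2025), we study the models
$$\Psi=\operatorname{Flow}(\Phi_G)\circ\cdots\circ\operatorname{Flow}(\Phi_1),\tag{1}$$
where $\operatorname{Flow}(\Phi)$ is the time-one map of $\dot x=\Phi(x)$ and each $\Phi_g$ is a ReLU multilayer perceptron (MLP). They show that $G=1$ is not universal, and that $G\le K_d$ is universal for $d\ge5$ (their Theorem 4). The unspecified constant $K_d$ comes from Burago et al. (2008). Their Theorem 7 gives the rate $O(P^{-1/d})$ for a composition of $G$ Lipschitz flows.

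Their revised version approximates a fixed $C^\infty$ target at every polynomial rate, with constants depending on a factorization of that target. It also announces the exponent $1/(d+1)$ for homeomorphisms when $d\ge5$. For other invertible models, Lui et al. (2026) obtain rates for planar $C^2$ and $C^5$ diffeomorphisms using spline couplings, and Cheng et al. (2026) measure complexity by flow time. These works leave the following question open.

> **Question 1.** What is the best accuracy that $P$ parameters can guarantee in (1), and how many flows are needed to reach it?

### 1.1 Main Contributions

Our first two results (Theorems 1 and 2) answer Question 1 up to constants for the first three classes in Table 1. Two flows are necessary and sufficient, and one of them is independent of the target. The second class contains every target of Theorem 7 of Rouhvarzi and Kratsios (2025).

Our last main result (Theorem 3) gives a rate for all of $\mathcal H_2$, with no condition on the inverse of the target.

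| Targets | Dimension | Error with two flows | Lower bound for any number of flows |
|---|---|---|---|
| Bi-Lipschitz, quasiconformal | $d\ne4$ | $(P\log P)^{-1/d}$ | the same |
| Time-dependent Lipschitz flows | any | $(P\log P)^{-1/d}$ | the same |
| $C^s$ diffeomorphisms, $s>1$ | any | $(P\log P)^{-s/d}$ | the same |
| Homeomorphisms of modulus $\omega$ | $d=2$ | $\omega(P^{-1/2})$ | $\omega((P\log P)^{-1/2})$ |

Table 1: Worst-case errors, up to constants, for $d\ge2$ and weights of $O(\log P)$ bits.

Several of our tools are borrowed. Commutators with a shrinking map go back to Anderson (1958). Brandenbursky and Kędra (2016) use the fact that a commutator with a flow is a product of two flows. Sawtooth multiplication, and the idea of gaining a logarithm by caching patterns, are due to Yarotsky (2017). The topological lemmas are credited where they appear.

### 1.2 Secondary Contributions

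Section 4 shows that one model can generate and denoise using the optimal order of bits.

## 2 Preliminaries

### 2.1 Background

#### 2.1.1 Concept Classes

Fix $d\ge2$ and $K>1$. We consider three subclasses of $\mathcal H_d$.

- $\mathcal Q_K$ consists of the maps for which $|x-y|\le|x-z|$ implies $|\varphi(x)-\varphi(y)|\le K|\varphi(x)-\varphi(z)|$. It contains the $\sqrt K$-bi-Lipschitz maps. Every quasiconformal map in $\mathcal H_d$ lies in some $\mathcal Q_K$, with $K$ depending only on $d$ and its dilatation (Heinonen, 2001, Chapter 11).
- $\mathcal L_K$ consists of the time-one maps of $\dot x=v(t,x)$, where $v$ is measurable and each $v(t,\cdot)$ is $K$-Lipschitz and vanishes off $Q$. It contains every composition of autonomous flows whose fields vanish off $Q$ and have Lipschitz constants summing to at most $K$.
- $\mathcal C^s_K$, for real $s>1$, consists of the maps with $\|\varphi-\mathrm{id}\|_{C^s(\mathbb R^d)}\le K$ and $\operatorname{Lip}(\varphi^{-1})\le K$.

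For the first two classes we set $s=1$.

#### 2.1.2 Generators of Finite Precision

The *size* of an MLP is its number of nonzero weights and biases. Let $\mathcal M_G^A(P)$ be the set of models (1) with at most $G$ flows such that:

- the fields vanish off $Q$ and have total size at most $P$;
- each parameter is a fraction $p/q$ with $|p|,q\le P^A$.

The value $G=\infty$ allows any finite number of flows. The minimax error on a class $\mathcal K$ is
$$E_G^A(\mathcal K,P)=\sup_{\varphi\in\mathcal K}\ \inf_{\Psi\in\mathcal M_G^A(P)}\|\varphi-\Psi\|_\infty .$$

### 2.2 Notation

- Juxtaposition of maps means composition.
- $\omega_\varphi(t)=\sup_{|x-y|\le t}|\varphi(x)-\varphi(y)|$. For $\varphi\in\mathcal H_d$ this function is subadditive and at least $t$.
- $B(z,r)=z+(-r,r)^d$, and $o$ is the centre of $Q$.
- A *homothety* is a map $x\mapsto ax+b$ with $a>0$.
- Constants $C,c>0$ may change between lines. They never depend on the individual target, on $P$, or on the resolutions $n,N$.

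## 3 Main Results

### 3.1 Negative Results: Limits on Every Number of Flows

**Theorem 1 (Minimax Lower Bounds).** *Let $\mathcal K$ be $\mathcal Q_K$, $\mathcal L_K$ or $\mathcal C^s_K$, and let $A\ge1$. There is $c>0$ such that, for all large $P$,*
$$E_1^A(\mathcal K,P)\ge c,\qquad E_\infty^A(\mathcal K,P)\ge c\,(P\log P)^{-s/d}.$$
*If $\omega$ is a concave modulus of continuity with $\omega(t)\ge t$, then also*
$$E^A_\infty\big(\{\varphi\in\mathcal H_2:\omega_\varphi\le2\omega\},P\big)\ge c\,\omega\big((P\log P)^{-1/2}\big).$$

The first bound uses the periodic-orbit obstruction of Bonomo and Varandas (2020), as do Rouhvarzi and Kratsios (2025). The other two are entropy bounds.

### 3.2 Positive Results: Two Flows Attain the Limit

**Theorem 2 (Minimax-Optimal Approximation by Two Neural ODEs).** *Let $d\ge2$. Let $\mathcal K$ be $\mathcal L_K$, or $\mathcal C_K^s$, or $\mathcal Q_K$ with $d\ne4$. There are constants $A_0,C$, depending only on $d,K,s$, such that for every $P\ge2$ and $\varphi\in\mathcal K$ some $\Psi\in\mathcal M_2^{A_0}(P)$ satisfies*
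$$\|\varphi-\Psi\|_\infty\le C\,(P\log P)^{-s/d}.$$
*Both fields have depth at most $C$, and one of them does not depend on $\varphi$. Consequently, for every $A\ge A_0$ and $2\le G\le\infty$,*
$$E_G^A(\mathcal K,P)\asymp(P\log P)^{-s/d}.$$

A quasiconformal map may be only Hölder continuous, with a small exponent, and yet it is approximated at the Lipschitz rate. This is possible because we place the grid in the range of $\varphi$.

**Theorem 3 (Quantitative Universality in the Plane).** *There are absolute constants $A_0,C$ such that for every $P\ge2$ and every $\varphi\in\mathcal H_2$, some $\Psi\in\mathcal M_2^{A_0}(P)$ with fields of depth at most $C$ satisfies*
$$\|\varphi-\Psi\|_\infty\le C\,\omega_\varphi(P^{-1/2}).$$

Both proofs follow one plan. We approximate $\varphi$ or $\varphi^{-1}$ by a diffeomorphism $S$ with a short description. If a flow $T$ shrinks the support of $S$ almost to a point, then the product of the two flows $S^{-1}TS$ and $T^{-1}$ is close to $S^{-1}$.

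The field of $S^{-1}TS$ involves $DS$, so approximating it as a generic function would lose a derivative. Our network instead stores the description of $S$ and computes the field from it, to any polynomial precision.

## 4 Implications: Generation and Denoising with the Fewest Bits

**Corollary 4.** *Let $\mathcal K$ be $\mathcal L_K$, or $\mathcal C^s_K$, or, for $d\ne4$ and $s=1$, the $K$-bi-Lipschitz maps in $\mathcal H_d$. For small $\varepsilon>0$, every $\varphi\in\mathcal K$ has a two-flow model $\Psi$, specified by $O(\varepsilon^{-d/s})$ bits, with*
$$\|\Psi-\varphi\|_\infty+\|\Psi^{-1}-\varphi^{-1}\|_\infty\le\varepsilon .$$
*In particular, $\mathcal W_p(\Psi_\sharp\nu,\varphi_\sharp\nu)\le\varepsilon$ for every probability measure $\nu$ on $Q$ and every $p\ge1$. Any encoding of $\mathcal K$ to uniform accuracy $\varepsilon$ needs at least $c\,\varepsilon^{-d/s}$ bits.*

## 5 Conclusion

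On the classes of Theorem 2, invertibility and autonomy cost only a constant factor in description length, and a third flow cannot improve the rate.

There are three limitations. Our fields have Lipschitz constants polynomial in $P$, whereas those in Theorem 7 of Rouhvarzi and Kratsios (2025) stay bounded. We do not treat $\mathcal Q_K$ in dimension four. Theorem 3 is optimal only up to a factor of at most $C\sqrt{\log P}$.

## Appendix A. Proof of the Negative Result

**Proof of Theorem 1.** Each of the three classes contains $\mathrm{id}+g$ whenever $g$ is smooth, supported in $Q$, and small in $C^s$. For $\mathcal L_K$, use the field $g\circ(\mathrm{id}+tg)^{-1}$.

*One flow.* Let $R$ be a rotation about $o$ through the angle $2\pi/q$ in two coordinates, cut off inside $Q$. In the region where $R$ is rigid, choose a closed ball $U$ whose $q$ images are disjoint. Precompose $R$ with a $C^s$-small diffeomorphism that is supported near $U$ and maps $U$ into its interior. For large $q$ this gives $\varphi\in\mathcal K$ with
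$$\varphi^q(U)\subset\operatorname{int}U,\qquad\varphi(U)\cap U=\emptyset.$$
Both properties pass to every $\Psi$ uniformly close to $\varphi$. By Brouwer's theorem, $\Psi^q$ then fixes some $x\in U$.

If $\Psi$ were a flow, $\Psi^q$ would fix the entire trajectory from $x$ to $\Psi(x)$. This trajectory crosses $\partial U$, where $\Psi^q$ has no fixed point. So no flow is close to $\varphi$.

*Any number of flows.* A field with a zero weight matrix is constant, hence zero. Delete such fields, and delete all neurons without nonzero parameters. A model is then determined by at most $P$ entries (flow, layer, row, column, value), each with $P^{O(1)}$ possibilities. Hence
$$\log|\mathcal M^A_\infty(P)|\le CP\log P.\tag{2}$$

Take a smooth function $\theta$ supported in $B(0,1/2)$ with $\theta(0)=1$. For small $c$, the class $\mathcal K$ contains all the maps
$$\varphi_\epsilon(x)=x+c\,m^{-s}\sum_{z\in\mathbb Z^d\cap[m/3,2m/3]^d}\epsilon_z\,\theta(mx-z)\,e_1,\qquad\epsilon_z\in\{0,1\}.$$
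For large $m$ there are at least $2^{(m/4)^d}$ of them, at mutual distance at least $cm^{-s}$. Choose $m\asymp(P\log P)^{1/d}$ so that they outnumber the models. One of them is then at distance at least $cm^{-s}/2$ from every model.

*General moduli.* Take $d=2$ and $s=1$, and postcompose each $\varphi_\epsilon$ with the shear
$$x\mapsto x+c\,\omega(1/m)\operatorname{dist}(mx_1,\mathbb Z)\,\theta_0(x)\,e_2 .$$
Here $\theta_0$ is a smooth cutoff supported in $Q$ and equal to $1$ on $[1/4,3/4]^2$. Concavity gives $\omega(1/m)\min(1,mt)\le\omega(t)$. So for small $c$ and large $m$, the compositions are homeomorphisms of modulus at most $2\omega$. Evaluation at the points $z/m$ shows that they are $c^2\omega(1/m)$-separated, and we conclude as before. ∎

## Appendix B. Proof of the Positive Results

For bounded $P$ the identity model suffices, so all resolutions below are large. We repeatedly use that a $C^1$ local diffeomorphism of $\mathbb R^d$ equal to the identity off a compact set is a covering map, hence a diffeomorphism.

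### B.1 General Case

Fix a budget $m=m(N)$ with $N^{3/2}\le m\le N^d$. A quantity is *polynomial* if it is bounded by $N^C$.

Let $F$ be a function, depending on $N$, on a polynomially bounded set $E$ in a space of fixed dimension. We call $F$ **cheap** if, for every $k$, it is within $N^{-k}$ on $E$ of a ReLU MLP with depth $O_k(1)$, size $O_k(m)$ and parameters bounded by $N^{O_k(1)}$.

**Lemma 5 (Calculus of Cheap Functions).**

*(a) Cheapness is preserved by a bounded number of compositions, tuples, and linear combinations with polynomial coefficients.*

*(b) Continuous piecewise linear functions of one variable, with $O(m)$ knots and polynomial values and slopes, are cheap. So is any table of polynomial values on $O(m)$ integer points.*

*(c) Multiplication is cheap.*

*(d) If $\vartheta:E\to[0,1]$ is cheap, and $F$ is cheap on each of $\{\vartheta>0\}$ and $\{\vartheta<1\}$, then $F$ is cheap on $E$.*

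*(e) A function $f$ on a subinterval of $[N^{-C},N^C]$ is cheap if $|f^{(j)}(x)|\le C_jN^Cx^{-j}$ for all $j\ge0$.*

**Proof.** (a) For a composition, first approximate the outer function. The resulting network has a polynomial global Lipschitz constant, so it suffices to approximate the inner function with a larger $k$. The other cases are immediate.

(b) The first claim needs one hidden layer. For a table, inject the points into $\mathbb Z$ by a linear form with polynomial integer coefficients, and interpolate.

(c) Let $q(x)=x(1-x)$, and let $u$ be its piecewise linear interpolant at the points $j/N$. Let $Z$ be a continuous zigzag mapping each $[j/N,(j+1)/N]$ affinely onto $[0,1]$. Then $q=u+N^{-2}q\circ Z$ on $[0,1]$. Iterate this identity $k$ times, then rescale and polarize.

(d) If the networks $F_1,F_2$ approximate $F$ on the two sets, use $\vartheta\cdot F_1+(1-\vartheta)\cdot F_2$.

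(e) The interval contains $O(N\log N)$ points $x_j=(1+1/N)^j$. The intervals $[x_{3j-2},x_{3j+2}]$ with $j$ even are separated. On their union, (b) returns a local base point and its Taylor coefficients, and (c) evaluates the Taylor polynomial. A degree depending only on $k$ gives error $N^{-k}$. Do the same for odd $j$, and glue by (d) with a piecewise linear $\vartheta$. ∎

Thus $1/x$, $\sqrt x$ and $\log x$ are cheap on $[N^{-C},N^C]$. After a shift, so are $\exp$ on $[-C\log N,C\log N]$, and $\sin$, $\cos$, $\arctan$ on bounded intervals. By the half-angle formulas, the principal complex logarithm is cheap on $\{N^{-C}\le|w|\le N^C,\ |\arg w|\le\pi-N^{-C}\}$.

**Proposition 6 (Transfer: From a Cheap Jacobian to Two Flows).** *Let $S$ be a $C^1$ diffeomorphism equal to the identity off $[1/N,1-1/N]^d$. Suppose that $\|DS\|$ and $\|(DS)^{-1}\|$ are polynomial, and that $S$ and $DS$ are cheap on $Q$. Then, for every $k$, each of $S$ and $S^{-1}$ is within $N^{-k}$ of a composition of two ReLU flows. The fields vanish off $Q$ and have depth $O_k(1)$ and size $O_k(m)$. Their parameters are rational, with numerators and denominators at most $N^{O_k(1)}$. One field is independent of $S$.*

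**Proof.** Put
$$b(x)=(1-2|x-o|_\infty)_+,\qquad X(x)=-b(x)(x-o),\qquad T=\operatorname{Flow}(\lambda X).$$
Along this flow, $r=2|x-o|_\infty<1$ satisfies $\dot r=-\lambda r(1-r)$. So $r/(1-r)$ is multiplied by $e^{-\lambda}$ in unit time, and $TS^{\pm1}T^{-1}$ is supported in the cube $\{r\le Ne^{-\lambda}\}$. Now
$$(S^{-1}TS)\,T^{-1}=S^{-1}\,(TST^{-1}),\qquad T\,(S^{-1}T^{-1}S)=(TS^{-1}T^{-1})\,S.\tag{3}$$
Take $\lambda=C_k\log N$ with $C_k$ large. These two maps are then within $N^{-k}/2$ of $S^{-1}$ and $S$, respectively.

The fields $\lambda X$ and $V=\lambda(DS)^{-1}(X\circ S)$ are cheap on $Q$, by Lemma 5 and Cramer's rule. Approximate them on $Q$ to within $\eta=N^{-k'}$. The networks have bounded depth and polynomial weights, so we can keep this accuracy with parameters rounded to a dyadic grid of inverse polynomial mesh.

Both fields are bounded by $Mb(x)$ for a polynomial integer $M$, because $V=\lambda X$ where $b<2/N$. Replace each output coordinate $y$ by $\max(-Mb,\min(Mb,y))$. This operation has bounded size and does not increase the error. The resulting fields $\tilde X,\tilde V$ vanish off $Q$.

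If $\dot y=\pm\tilde V(y)$, then $z=S(y)$ satisfies $|\dot z\mp\lambda X(z)|\le N^C\eta$. Since $\operatorname{Lip}(X)\le C$, Grönwall's inequality gives
$$\|\operatorname{Flow}(\pm\tilde V)-S^{-1}T^{\pm1}S\|_\infty+\|\operatorname{Flow}(\pm\tilde X)-T^{\pm1}\|_\infty\le N^Ce^{C\lambda}\eta .$$
The factor $e^{C\lambda}$ and the Lipschitz constants of the factors in (3) are polynomial and independent of $\eta$. A large $k'$ completes the proof. ∎

Fix an even integer $r>s+2$. Let $\beta$ be the centred tensor-product B-spline of order $r$, which is supported on $[-r/2,r/2]^d$. Consider
$$S(x)=\sum_{z\in\mathbb Z^d}c_z\,\beta(Nx-z).\tag{4}$$
Call the coefficients **compressible** if, for every $\ell\ge1$, there is a list of at most $C^\ell$ words in $(\mathbb R^d)^\ell$, with entries bounded by $C^\ell$, such that for every integer point $z\in[-2N,2N]^d$,
$$c_{z+ie_1}=p_z(i)+\tau_zw_z(i)\qquad(0\le i<\ell).\tag{5}$$
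Here $w_z$ is in the list and $p_z$ is a polynomial of degree less than $r$. Its coefficients and the scalar $\tau_z$ are bounded by $N^C$.

**Lemma 7 (Compression).** *If the coefficients are compressible, then $S$ and $DS$ are cheap on $Q$ for the budget $m=N^d/\log N$.*

**Proof.** Choose $\ell\asymp\log N$ with $C^\ell\le\sqrt N$. The map $z\mapsto c_z$ is computed from (5) and three tables:

1. $z_1\mapsto z_1\bmod\ell$, with $O(N)$ entries;
2. $z\mapsto(p_z,\tau_z,\text{index of }w_z)$ for $\ell\mid z_1$, with $O(N^d/\ell)$ entries;
3. $(\text{index of }w,i)\mapsto w(i)$, with $O(\sqrt N\log N)$ entries.

So this map is cheap.

Split (4) into the residue classes of $z$ modulo $r+3$. Within one class, the cubes $N^{-1}B(z,r/2+1)$ are separated. On their union, a coordinatewise staircase with $O(N)$ knots computes $z$ from $x$. Since $\beta$ is built from boundedly many truncated powers, the partial sum and its derivative are cheap there. Both vanish off the smaller cubes $N^{-1}B(z,r/2)$. Apply Lemma 5(d), taking for $\vartheta$ a minimum of $d$ univariate piecewise linear cutoffs. ∎

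It now suffices, for Theorem 2, to do the following for every large power of two $N$:

> $(\ast)$ Find a diffeomorphism (4) with compressible coefficients, equal to the identity off $[1/N,1-1/N]^d$, with $\|(DS)^{\pm1}\|$ polynomial, such that $S$ or $S^{-1}$ is within $CN^{-s}$ of $\varphi$.

Indeed, Lemma 7 and Proposition 6 then give error $CN^{-s}$ with size $CN^d/\log N$. The largest $N$ for which this size is at most $P$ satisfies $N\asymp(P\log P)^{1/d}$.

### B.2 Differentiable Case

**Proof of Theorem 2 for $\mathcal C_K^s$.** There is a finitely supported sequence $\gamma$ such that $f\mapsto\sum_z\sum_j\gamma_jf(z+j)\beta(\cdot-z)$ reproduces polynomials of degree less than $r$ (de Boor et al., 1993, Chapter III). Put
$$g=\varphi-\mathrm{id},\qquad q_z=\sum_j\gamma_j\,g\big((z+j)/N\big).$$
If $z/N$ is within $r/N$ of the complement of $Q$, set $\hat q_z=0$. Otherwise, let $\hat q_z$ be a nearest point to $q_z$ in $N^{-s}\mathbb Z^d$. Since $g\in C^s(\mathbb R^d)$ vanishes off $Q$, we have $|\hat q_z-q_z|\le CN^{-s}$ in both cases.

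Take $c_z=z/N+\hat q_z$. Then $S$ is the identity off $[1/N,1-1/N]^d$, and Taylor's theorem gives
$$\|S-\varphi\|_\infty\le CN^{-s},\qquad\|DS-D\varphi\|_\infty\le CN^{1-s}.$$
Hence $S$ is a diffeomorphism with $\|(DS)^{\pm1}\|\le C$.

The $r$-th differences of $q_z$ along $e_1$ are $O(N^{-s})$, so those of $N^s\hat q_z$ are bounded integer vectors. They determine a row of coefficients up to a polynomial of degree less than $r$. This proves (5) with $\tau_z=N^{-s}$, and hence $(\ast)$. ∎

### B.3 Lipschitz and Quasiconformal Cases

Let $n$ be a power of two. Call a smooth diffeomorphism $\chi$ **$n$-tame** if it is the identity off $[1/n,1-1/n]^d$ and the operator norm $\rho=\|D\chi\|$ satisfies, pointwise,
$$n^{-C}\le\rho\le n^C,\qquad\|(D\chi)^{-1}\|\le C/\rho,\qquad\|D^2\chi\|\le Cn\rho .$$

**Lemma 8 (Discretization).** *Suppose $\chi$ is $n$-tame and $\|\chi^{-1}-\varphi\|_\infty\le C/n$. Then $(\ast)$ holds with $s=1$ and $N=Mn$, where $M$ is a sufficiently large constant power of two.*

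**Proof.** The function $\log\rho$ is $Cn$-Lipschitz. Let $\tau_z$ be the largest power of two not exceeding $\rho(z/N)/(MN)$. Let $c_z$ be a nearest point to $\chi(z/N)$ in $\tau_z\mathbb Z^d$. Where $\chi$ is the identity we get $c_z=z/N$, so $S$ has the required support.

The translates of $\beta$ reproduce affine maps from their samples. Comparing $\chi$ with its tangent map at $x$ therefore gives
$$|S(x)-\chi(x)|\le\frac{C\rho(x)}{MN},\qquad\|DS(x)-D\chi(x)\|\le\frac{C\rho(x)}M,$$
with $C$ independent of $M$. For large $M$, the map $S$ is thus a diffeomorphism with $\|(DS)^{\pm1}\|$ polynomial.

The image under $\chi$ of the ball of radius $1/n$ about $x$ contains the ball of radius $c\rho(x)/n$ about $\chi(x)$. It therefore contains $S(x)$, and so $\|\chi^{-1}-S^{-1}\|_\infty\le1/n$.

Finally, $\tau_{z+e_1}/\tau_z$ is a power of two bounded above and below, and $(c_{z+e_1}-c_z)/\tau_z$ is a bounded element of a fixed lattice. These pairs take finitely many values. A sequence of $\ell$ of them determines $(c_{z+ie_1}-c_z)/\tau_z$ for $i<\ell$, which proves (5) with $p_z=c_z$. ∎

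**Proof of Theorem 2 for $\mathcal L_K$.** Push $v$ forward by the homothety of ratio $1-4/n$ about $o$, and mollify it in space at scale $1/n$. The new field is $K$-Lipschitz, is within $C/n$ of $v$, and has second derivatives $O(n)$. By Grönwall's inequality and the variational equations, the inverse $\chi$ of its time-one map satisfies the hypotheses of Lemma 8. ∎

For $\mathcal Q_K$ there is no field to mollify, so we use the facts (T1)–(T4) of Appendix C. We work at unit scale.

A family of homeomorphisms of $\mathbb R^d$ has **finite type** if the restrictions $\chi(z+\cdot)|_{[-1,1]^d}$, over all members $\chi$ and all $z\in\mathbb Z^d$, form a finite set up to postcomposition with homotheties. Overlaps determine the relative homotheties, so the same then holds for cubes of any fixed size.

The next lemma follows the finiteness arguments of Cheeger and Kister (1970) and Tukia and Väisälä (1981).

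**Lemma 9 (Finitely Many Local Shapes).** *For each distortion function $\eta$ there are a family $\mathcal F$ of finite type and an integer $a$ with the following property. Every $\eta$-quasisymmetric homeomorphism $\chi$ of $\mathbb R^d$ admits $\chi'\in\mathcal F$ with $\|\chi^{-1}\chi'-\mathrm{id}\|_\infty\le1$. Moreover, $\chi'(x)=x$ whenever $\chi$ is the identity on $B(x,a)$.*

**Proof.** *Local models.* Let $\delta>0$ be a constant chosen below. For $z\in\mathbb Z^d$, let $t_z$ be the largest power of two not exceeding $|\chi(z+e_1)-\chi(z)|$. Let $b_z$ be a nearest point to $\chi(z)$ in $t_z\mathbb Z^d$.

By (T1), the maps $(\chi(z+\cdot)-b_z)/t_z$ lie in a fixed compact set of homeomorphisms. So we can choose $f_z$ from a fixed finite set such that $g_z=b_z+t_zf_z(\cdot-z)$ satisfies
$$|\chi^{-1}g_z-\mathrm{id}|\le\delta\quad\text{on }B(z,6).$$
If $\chi$ is the identity on this cube, choose $g_z=\mathrm{id}$.

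For bounded $|z-z'|$, quasisymmetry leaves finitely many values for $t_{z'}/t_z$ and $(b_{z'}-b_z)/t_z$. Hence the maps $g_{z'}$ within any fixed distance of $z$ have finitely many configurations, up to translating the source and applying one homothety to the range.

*Gluing.* Colour $\mathbb Z^d$ by residues modulo $10$, using colours $1,\dots,J$. Put $r_j=2-j/(2J)$. Let $U_j$ and $U_j'$ be the unions of the cubes $B(z,r_j)$ and $B(z,r_{j+1})$, respectively, over all $z$ of colour at most $j$. Starting from $U_0=\emptyset$, we build embeddings $F_j:U_j\to\mathbb R^d$ with $|\chi^{-1}F_j-\mathrm{id}|\le\delta_j\le1/4$.

Let $z$ have colour $j+1$. On $U_j\cap B(z,4)$, the embedding $e_z=g_z^{-1}F_j$ is within $\delta+\delta_j$ of the inclusion. By (T2), it agrees on $U'_j\cap B(z,3)$ with a homeomorphism $\bar e_z$ of $\mathbb R^d$ that is within $\delta_{j+1}/2$ of the identity. To ensure this, choose $1/4=\delta_J\gg\dots\gg\delta_0\gg\delta$, in that order.

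Select $\bar e_z$ by a fixed rule depending only on $j$ and on $e_z$ translated to the origin. Require the rule to select the identity when $e_z$ is the inclusion. Define
$$F_{j+1}=F_j\ \text{ on }U'_j,\qquad F_{j+1}=g_z\bar e_z\ \text{ on each new cube }B(z,r_{j+1}).$$
These definitions agree on overlaps and satisfy the required estimate. Two points with the same image are within $1/2$ of each other. So either both lie in $U_j'$, or both lie in one $B(z,3)$, where $F_{j+1}=g_z\bar e_z$. Thus $F_{j+1}$ is injective.

The embedding $\chi'=F_J$ is defined on $\mathbb R^d$ and is proper, so it is a homeomorphism. Near any point it depends only on the maps $g_z$, and their colours, within a bounded distance. The construction also commutes with homotheties of the range. Finite type and the last assertion follow. ∎

We now smooth these maps cell by cell, in the manner of Kirby and Siebenmann (1977). The use of finite homotopy groups to obtain uniform bounds is in the spirit of Ferry and Weinberger (2013).

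**Lemma 10 (Smoothing).** *Let $d\ne4$, and let $\mathcal F$ have finite type. There is a family $\mathcal F'$ of smooth diffeomorphisms, of finite type, with the following property. If $\chi\in\mathcal F$ is compactly supported in an open cube $\Omega$ with integer corners, then some $\chi'\in\mathcal F'$ is compactly supported in $\Omega$ and satisfies $\|\chi^{-1}\chi'-\mathrm{id}\|_\infty\le(d+1)\sqrt d$.*

**Proof.** Write $\sigma(f)$ for the pullback of the standard smooth structure by a homeomorphism $f$. The relation $\sim_U$ is defined in Appendix C. Let $X_k$ be the $k$-skeleton of the unit grid, with $X_{-1}=\emptyset$, and put $\Omega_k=\Omega\setminus X_k$.

We construct maps $\chi_k$, compactly supported in $\Omega$ and forming a family of finite type, such that
$$\sigma(\chi_k)\sim_{\Omega_k}\sigma(\mathrm{id}),\qquad\|\chi^{-1}\chi_k-\mathrm{id}\|_\infty\le(k+1)\sqrt d.\tag{6}$$
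Alexander's trick allows $\chi_{-1}=\chi$. Since $\Omega_d=\emptyset$, the last map $\chi_d$ is a diffeomorphism, as required.

Suppose $\chi_{k-1}$ is given. Let $e\subset\Omega$ be an open $k$-cell, defined by $z_i<x_i<z_i+1$ for $i\in I$ and $x_j=z_j$ for $j\notin I$. Define its neighbourhood $H_e$ by replacing these equalities with
$$|x_j-z_j|<\min\big\{\tfrac12,\ \min_{i\in I}\operatorname{dist}(x_i,\mathbb Z)\big\}.$$
The sets $H_e$ are disjoint open subsets of $\Omega_{k-1}$, of diameter at most $\sqrt d$. Also $H_e\cap X_k=e$, and the pair $(H_e,e)$ is homeomorphic to $(\mathbb R^d,\mathbb R^k)$.

*Step 1: localize a smoothing.* By (6), there is an isotopy $h_t$, supported in a compact set $E\subset\Omega_{k-1}$, such that $\chi_{k-1}h_1$ is a diffeomorphism. By (T4)(i), we may take it so small that $h_t(e)\subset H_e$ for all $t$ and $e$.

Take $h_t$ near $\bar e$ and the identity near $\partial H_e$. The track of $e\cap E$ is compact in $H_e$, so this defines an isotopy of embeddings of a small neighbourhood of $\bar e\cup\partial H_e$. Extend it by (T3) and restrict to $H_e$. This gives an isotopy $h_t^e$, compactly supported in $H_e$, that agrees with $h_t$ near $e$.

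Put $h'_t=\prod_eh_t^e$. Then $(h'_t)^{-1}h_t$ is compactly supported in $\Omega_k$, so
$$\sigma(\chi_{k-1}h'_1)\sim_{\Omega_k}\sigma(\mathrm{id}).$$

*Step 2: restore finite type.* Let $\mathcal A_e$ be the set of homeomorphisms $u$, compactly supported in $H_e$, for which $\sigma(\chi_{k-1}u)$ is standard near $e$. It contains $h_1^e$. Any two of these structures agree off a compact subset of $H_e\setminus e$. By (T4)(ii), they form finitely many classes under $\sim_{H_e\setminus e}$. When $k=d$ there is just one class.

The set $\mathcal A_e$ and its classes depend only on $\sigma(\chi_{k-1})|_{H_e}$, which has finitely many possibilities up to integer translation. For each possibility, fix one representative of each class.

Let $u_e$ be the representative of the class of $h^e_1$, and put $\chi_k=\chi_{k-1}\prod_eu_e$. These maps form a family of finite type. Combining the isotopies in the disjoint sets $H_e\setminus e\subset\Omega_k$ gives $\sigma(\chi_k)\sim_{\Omega_k}\sigma(\chi_{k-1}h_1')$. This proves (6). ∎

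**Proof of Theorem 2 for $\mathcal Q_K$.** For $x\in Q$, let $y$ be a nearest point of $\partial Q$. Comparing $x$ with the fixed point $2y-x$ gives $|\varphi(x)-y|\le K|x-y|$. Thus
$$|\varphi(x)-x|\le(K+1)\operatorname{dist}(x,\partial Q).\tag{7}$$

For small $\varepsilon$, let $\kappa$ act on each coordinate by the piecewise linear map that sends $0,1$ to $\varepsilon,1-\varepsilon$ and is the identity on $[2\varepsilon,1-2\varepsilon]$ and off $[-\varepsilon,1+\varepsilon]$. It is $2$-bi-Lipschitz. Hence $\varphi_1=\kappa\varphi\kappa^{-1}$ and its inverse are $\eta$-quasisymmetric, with $\eta$ depending only on $d$ and $K$.

The map $\varphi_1$ is supported in $[\varepsilon,1-\varepsilon]^d$, and $\|\varphi_1-\varphi\|_\infty\le C\varepsilon$. This estimate is immediate at points fixed by $\kappa$, and it follows from (7) at all other points.

Take $\varepsilon=(a+2)/n$ and $\chi_0(x)=n\varphi_1^{-1}(x/n)$. Apply Lemma 9, and then Lemma 10 with $\Omega=(1,n-1)^d$. We obtain a diffeomorphism $\chi_1$, supported in $\Omega$ and belonging to a fixed family of finite type, with $\|\chi_0^{-1}\chi_1-\mathrm{id}\|_\infty\le C$. Finite type gives
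$$\|D\chi_1\|\,\|(D\chi_1)^{-1}\|\le C,\qquad\|D^2\chi_1\|\le C\|D\chi_1\|.$$

It also gives $\|D\chi_1(x)\|\asymp\operatorname{diam}\chi_1(B(x,R))$ for a large constant $R$. This image lies between $\chi_0(B(x,1))$ and $\chi_0(B(x,2R))$. For $x\in\Omega$, compare with a fixed point of $\chi_0$ at distance of order $n$ from $\Omega$. By (T1), both diameters lie in $[n^{-C},n^C]$.

So $\chi(x)=\chi_1(nx)/n$ is $n$-tame and $\|\chi^{-1}-\varphi\|_\infty\le C/n$. Lemma 8 completes the proof. ∎

### B.4 Planar Case

Here $d=2$, $N=n$ is a power of two, and the budget is $m=n^2$. The next lemma transfers a triangulation to a convex polygon, as in Aronov et al. (1993).

**Lemma 11 (Piecewise Affine Approximation).** *Let $\varphi\in\mathcal H_2$ be supported in $[4/n,1-4/n]^2$. There is $\psi\in\mathcal H_2$ with $\|\psi-\varphi\|_\infty\le C\omega_\varphi(1/n)$ that is affine on each triangle of a triangulation of $Q$ with $O(n^2)$ triangles. These triangles and their images have area at least $n^{-C}$.*

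**Proof.** Put $\varepsilon=\omega_\varphi(3/n)$, and choose a power of two $h\in[20\varepsilon,40\varepsilon)$. If $h>1/4$, take $\psi=\mathrm{id}$. Otherwise, let $W$ be the brick wall consisting of $\partial Q$, the horizontal segments $[0,1]\times\{jh\}$, and the rungs
$$\{ih\}\times[jh,(j+1)h],\qquad0<ih<1,\quad i+j\text{ even}.$$

*A copy of $W$ in the lattice $n^{-1}\mathbb Z^2$.* Given a segment in $Q$, sample its preimage under $\varphi$ finely, round to the lattice, join consecutive points, and erase loops. The image under $\varphi$ of this simple lattice path stays within $\varepsilon$ of a point moving monotonically along the segment.

Apply this to the horizontal segments, obtaining disjoint paths $\alpha_j$. The first and last are sides of $Q$. Since $\varphi$ is the identity near $\partial Q$, the others meet $\partial Q$ only at $(0,jh)$ and $(1,jh)$.

Next apply it to each rung, extended by $3\varepsilon$ at both ends within $Q$. The resulting path meets $\alpha_j$ and $\alpha_{j+1}$, because $\varphi(\alpha_j)$ and $\varphi(\alpha_{j+1})$ cross $Q$ within $\varepsilon$ of their horizontal lines. Keep a minimal subpath joining them.

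The image of this subpath is within $4\varepsilon$ of the rung. So the subpaths are mutually disjoint, and they avoid the other paths $\alpha_l$ and the vertical sides of $Q$. By monotonicity, their endpoints occur on each $\alpha_j$ in the same order as in $W$. Endpoints on $\partial Q$ are the original ones.

We obtain an embedding $\gamma$ of $W$ into the lattice graph, which we take to have constant speed on each edge. It is the identity on $\partial Q$, and $|\varphi\gamma-\mathrm{id}|\le2h$.

Cutting $Q$ first along the $\alpha_j$ and then along the rung paths shows that the polygons $\Pi_F$ bounded by $\gamma(\partial F)$ tile $Q$, as $F$ runs over the bricks. The Jordan domain $\varphi(\Pi_F)$ lies in the convex hull of its boundary, hence within $2h$ of $F$. Therefore any extension of $\gamma^{-1}$ that maps each $\Pi_F$ onto $F$ is within $Ch$ of $\varphi$.

*The extension.* Suppose $\partial\Pi_F$ has $m_F$ lattice edges, so that $\sum_Fm_F=O(n^2)$. Move these edges inward by $1/(4n)$. This splits $\Pi_F$ into $m_F$ trapezoids and an inner polygon with $m_F$ marked vertices.

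The corresponding $m_F$ points of $\partial F$ include its corners and are at least $ch/n^2$ apart. Project them radially onto the circle of radius $h/4$ about the centre of $F$. This splits $F$ into $m_F$ convex quadrilaterals and a strictly convex inner polygon.

Triangulate the inner polygon of $\Pi_F$ by diagonals, using all marked vertices, and draw the same diagonals in the inner polygon of $F$. Split corresponding quadrilaterals by corresponding diagonals, and extend affinely.

The source triangles have vertices in $(4n)^{-1}\mathbb Z^2$. The vertices of the image triangles lie on the circle or on $\partial F$, along rays separated by angles at least $c/n^2$. Both area bounds follow. ∎

Qualitative smoothing of such maps is classical; see Mora-Corral and Pratelli (2014). We need an explicit version.

**Lemma 12 (Cheap Smoothing).** *For $\psi$ as in Lemma 11, there is a $C^1$ diffeomorphism $S$, supported in $[-1/n,1+1/n]^2$, with $\|S-\psi\|_\infty\le C/n$. The norms $\|(DS)^{\pm1}\|$ are polynomial, and $S$ and $DS$ are cheap on $[-1,2]^2$.*

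**Proof.** Count the exterior of $Q$ as a face. By the area bounds, there is a polynomial $L\ge n$ such that $\psi$ is $L$-bi-Lipschitz, and such that all edge lengths, angles, and distances between disjoint simplices are at least $1/L$. Put $\rho=L^{-2}$ and $\delta=L^{-5}$.

*Edges.* Along an edge of length $l$, use orthonormal coordinates $(t,y)$ in which the edge is $[0,l]\times\{0\}$. On the two adjacent faces, $\psi=\psi_0+v\,y_+$, with $\psi_0$ affine and $|v|\le2L$.

Let $f(u)=(u+1)^2/4$ on $[-1,1]$ and $f(u)=u_+$ elsewhere. Put
$$w(t)=\delta\big(t-\tfrac l2f(4t/l-2)\big).$$
On $(0,l)$ we have $0<w\le\delta\min(t,l-t)$, with equality within $l/4$ of the ends, and $|w'|\le\delta$. The regions $|y|\le w(t)$ of different edges meet only at vertices. In each region replace $y_+$ by $wf(y/w)$, and call the resulting map $\psi_1$.

This map is $C^1$ off the vertices. In the modified regions, its derivative is within $CL\delta$ of a convex combination of the two adjacent derivatives of $\psi$. Those two matrices differ by rank at most one, so the determinant is affine between them. Hence
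$$\|D\psi_1\|\le CL,\qquad\det D\psi_1\ge L^{-2}/2.$$

*Vertices.* Centre complex coordinates at a vertex $p$ and at $\psi(p)$. For $z=re^{i\theta}$ with $r\le\rho$, the map $\psi_1$ is positively homogeneous, and $|\psi_1-\psi|\le CL\delta r$. So it has winding number one, and
$$\psi_1(z)=z\exp\big(a(\theta)+ib(\theta)\big)$$
with $a,b$ periodic and $C^1$. Here $a_p:=\max|a|\le\log(2L)$ and $|a'|,|b'|\le L^C$.

The Jacobian is $e^{2a}(1+b')$, so $1+b'\ge L^{-C}$. The oscillation of $b$ is therefore at most $2\pi(1-L^{-C})$. Let $b_p$ be the midpoint of the range of $b$, and choose the branch so that $|b_p|\le\pi$. Then
$$a+i(b-b_p)=\operatorname{Log}\big(e^{-ib_p}\psi_1(z)/z\big),\tag{8}$$
and the argument of $\operatorname{Log}$ stays in the region where that function is cheap.

Let $k_1,k_2$ be nondecreasing $C^1$ piecewise quadratic steps from $0$ to $1$, rising on $[\rho/4,\rho/2]$ and $[\rho/8,\rho/4]$, respectively. For $r\le\rho$ set
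$$S(z)=z\exp\big(k_1(r)(a+a_p)-a_p+ik_2(r)\,b\big),\tag{9}$$
and set $S=\psi_1$ outside these discs.

- For $\rho/4\le r\le\rho$, rays go to rays. The radial derivative is at least $e^{-a_p}$, and the angular derivative is $1+b'$.
- For $r\le\rho/4$, we have $|S(z)|=e^{-a_p}r$, and the angular derivative is $1+k_2b'\ge L^{-C}$.
- For $r\le\rho/8$, the map is linear.

Thus $\|DS\|\le L^C$ and $\det DS\ge L^{-C}$ everywhere. So $S$ is a diffeomorphism with the stated support, and $|S-\psi|\le CL\rho\le C/n$.

*Cheapness.* A plateau function adapted to a triangle or rectangle is a ReLU MLP of bounded size. A weighted sum of $O(n^2)$ such functions with disjoint supports returns, on each plateau, any prescribed vector of polynomial data. We use such sums to look up the data of a face, edge or vertex. The formula that uses these data is then evaluated only once.

First consider points at distance at least $\rho/16$ from all vertices. At distance more than $\delta$ from all edges, $\psi_1-\mathrm{id}$ is affine on each face and zero on the exterior face, and we look up its coefficients. On the polynomially separated rectangles
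$$\{\rho/32\le t\le l-\rho/32,\ |y|\le2\delta\},$$
we look up the data of the edge and evaluate the edge formula and its derivative. Glue by Lemma 5(d), using plateaus supported in these rectangles and equal to $1$ for $\rho/20\le t\le l-\rho/20$ and $|y|\le\delta$. Hence $\psi_1$ and $D\psi_1$ are cheap at all these points.

On the discs $r\le\rho$, look up $(p,\psi(p),a_p,b_p)$. For $\rho/16\le r\le\rho$, equations (8) and (9) express $S$ and $DS$ through these data, $\psi_1$, $D\psi_1$, and boundedly many cheap operations. For $r\le\rho/8$ the map $S$ is linear, and outside the discs $r<\rho/2$ it equals $\psi_1$. Two more applications of Lemma 5(d), with square plateaus, complete the proof. ∎

**Proof of Theorem 3.** Let $H$ be the homothety of ratio $1-8/n$ about $o$. Conjugation by $H$ changes $\varphi$ by at most $C\omega_\varphi(1/n)$, and changes its modulus by at most a constant factor.

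Apply Lemmas 11 and 12 to $H\varphi H^{-1}$, obtaining $S$. Then $HSH^{-1}$ is within $C\omega_\varphi(1/n)$ of $\varphi$ and satisfies the hypotheses of Proposition 6. That proposition gives two flows of size $Cn^2$, with additional error $1/n\le\omega_\varphi(1/n)$. Take $n\asymp\sqrt P$. ∎

## Appendix C. Additional Geometric and Topological Background

The following published results are used only for the class $\mathcal Q_K$.

**(T1) Quasisymmetry** (Heinonen, 2001, Chapters 10–11). A homeomorphism $f$ is *$\eta$-quasisymmetric* if $|x-y|\le t|x-z|$ implies $|f(x)-f(y)|\le\eta(t)|f(x)-f(z)|$. Maps in $\mathcal Q_K$ and their inverses have this property with $\eta(t)=C\max(t^\alpha,t^{1/\alpha})$, where $C$ and $\alpha\in(0,1]$ depend only on $d,K$. The $\eta$-quasisymmetric homeomorphisms of $\mathbb R^d$ with $|f(0)|\le\sqrt d$ and $1\le|f(e_1)-f(0)|\le2$ form a compact set, for locally uniform convergence of the maps and their inverses.

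**(T2) Extension of small embeddings** (Edwards and Kirby, 1971, Theorem 5.1). Let $D\subset U\subset\mathbb R^d$, with $D$ compact and $U$ open, and let $\varepsilon>0$. Every embedding $U\to\mathbb R^d$ sufficiently close to the inclusion agrees on $D$ with a homeomorphism of $\mathbb R^d$ within $\varepsilon$ of the identity.

**(T3) Isotopy extension** (Edwards and Kirby, 1971, Corollary 1.2). With $D,U$ as above, an isotopy of embeddings of $U$ starting at the inclusion agrees, on a neighbourhood of $D$, with an isotopy of $\mathbb R^d$ starting at the identity.

For smooth structures $\sigma,\sigma'$ on $\mathbb R^d$ and an open set $U$, write $\sigma\sim_U\sigma'$ if $h_1^*\sigma=\sigma'$ for some topological isotopy $h_t$ that starts at the identity and is supported in a compact subset of $U$. This is an equivalence relation.

**(T4) Smoothing theory.** Let $d\ne4$.

(i) If $\sigma\sim_U\sigma'$, the isotopy can be chosen arbitrarily small, with support in one fixed compact subset of $U$.

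(ii) Let $U$ be homeomorphic to $\mathbb R^d\setminus\mathbb R^k$, with $k<d$. A collection of smooth structures, any two of which agree off a compact subset of $U$, has finitely many $\sim_U$ classes.

For $d\le3$, both statements follow from the relative uniqueness of smooth structures up to small isotopy (Moise, 1952; Munkres, 1960; Hamilton, 1976).

For $d\ge5$, statement (i) follows from the theorem that a concordance relative to a closed set gives an arbitrarily small isotopy relative to that set (Kirby and Siebenmann, 1977, Essay I, Theorem 4.1).

For (ii), note that $U\cong\mathbb R^{k+1}\times S^{d-k-1}$. Any finitely many of the structures agree near the complement of the interior of a core $D\cong D^{k+1}\times S^{d-k-1}$. By that theorem and the classification theorem (Essay IV, Theorem 10.1), their relative classes are determined by elements of $[D/\partial D,\mathrm{Top}/\mathrm O]$. This set has at most $|\pi_{k+1}(\mathrm{Top}/\mathrm O)|\,|\pi_d(\mathrm{Top}/\mathrm O)|$ elements, whatever the core. These homotopy groups are finite (Kervaire and Milnor, 1963; Kirby and Siebenmann, 1977, Essay V).

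## Appendix D. Proof of the Corollary

**Proof of Corollary 4.** Apply Theorem 2 with $P\log P\asymp\varepsilon^{-d/s}$, and count bits by (2). The inverse is controlled by
$$\|\Psi^{-1}-\varphi^{-1}\|_\infty\le\operatorname{Lip}(\varphi^{-1})\,\|\Psi-\varphi\|_\infty.$$
The coupling $(\Psi(Z),\varphi(Z))$, with $Z\sim\nu$, gives the Wasserstein bound. The maps $\varphi_\epsilon$ of Appendix A give the lower bound on the number of bits. ∎
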